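# The Worst-Case Effect of Outage Correlation on Mean Square Consensus Speed in Framed Slotted ALOHA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ wireless nodes at fixed positions that run average consensus over framed slotted ALOHA under Nakagami fading. Random access correlates the packet losses. We ask by what factor this can change the asymptotic mean square convergence speed, relative to independent losses with the same probabilities. For a fixed frame length $m$, and either a fixed gain below $1/m$ or the optimal gain for each model, we determine the order of the worst case in both directions. The largest slow-down is $\Theta(\log n)$ and the largest speed-up is $\Theta(n)$. The upper bounds hold for all positions, powers and integer shape parameters. The matching examples are planar and use unequal powers and weak fading. Both factors are bounded independently of $n$ for planar Rayleigh networks with a fixed common power, a fixed minimum spacing and a path loss coefficient above 2.

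## I. Introduction

Analyses of consensus over wireless links often treat packet losses as independent. Under random media access they are not, because one slot choice affects many receptions. Schneider and Frey [1] computed this outage correlation for framed slotted ALOHA and inserted it into the $L^2$-joint spectral radius $r_2$, which gives the asymptotic mean square rate of consensus. On a grid of six nodes they found correlation to be helpful. They suggested that the uncorrelated model might serve as a rough bound and left open how far it suffices.

We make this a worst-case question. Over all deployments of $n$ nodes, how large can the ratio between the two convergence speeds be?

The answer is asymmetric. Fix the frame length $m$ and a gain $\varepsilon<1/m$, and measure speed by the gap $1-r_2^2$. The uncorrelated model then overestimates the speed by at most a factor $O(\log n)$ and underestimates it by at most a factor $O(n)$. Planar deployments with unequal powers and large shape parameters attain both orders. The constant in front of $\ln n$ is asymptotic to $1/\ln(1/\varepsilon)$ as $\varepsilon\to0$. Both orders persist when each model uses its own optimal gain. The uncorrelated model is therefore a valid bound up to a logarithmic factor, and this factor cannot be removed.

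Section II discusses earlier work and Section III fixes the model. Section IV bounds the effect of correlation through the spectrum of the outage correlation matrix. Section V determines the worst case, and Section VI concludes. Proofs are in the Appendix.

## II. Related work

The closest work is [1], whose model and performance measure we use; see [2] for the general theory of $r_2$. Mean square analysis of random consensus is developed in [3], [4]. In particular, mean square convergence is never faster than convergence of the mean [4]. Weights for correlated links are optimized in [5], and mean square stability under correlated multiplicative noise is characterized in [6]. These works evaluate or optimize a given model. We know of no earlier determination of the worst-case ratio between a correlated model and its independent counterpart.

Frasca and Hendrickx [7] bound the variance created by an update by the disagreement it removes. For stochastic updates with diagonal bounded below and a symmetric mean, their estimates imply that mean and mean square speeds agree up to a constant. ALOHA link probabilities are not symmetric, and spectral gaps of nonsymmetric matrices can be very fragile, as Mehta and Schulman [8] show in the context of edge expansion.

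Our proofs borrow four ideas. Inequality (2) below is a row-wise variant of the estimate in [7]. The convexity argument is Kingman's [9]. The use of Blaschke products to bound transients by the spectrum follows Szehr, Reeb and Wolf [10]. The mean dynamics of our examples is modeled on the winning streak chain [11].

## III. Definitions and model assumptions

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the unit vectors, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The spectral radius is $\varrho$ and the semidefinite order is $\preceq$. A link $e=(i,j)$ has transmitter $i$ and receiver $j$.

### B. Physical layer and media access model

Fix a frame length $m\ge2$, a threshold $\theta\ge1$, a noise power $N>0$, a path loss coefficient $\alpha\ge2$ and a reference distance $r_0$. Put $\beta=1-1/m$.

A *deployment* consists of $n\ge3$ distinct positions in $\mathbb R^3$ with distances $d_{ij}$, powers $q_i>0$, and shape parameters $m_i\in\mathbb N$. The received powers $P_{ij}$ are independent Gamma variables with shape $m_i$ and mean $q_i(r_0/d_{ij})^\alpha$. Shape 1 is Rayleigh fading.

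In every frame, node $i$ picks an independent uniform slot $S_i\in\{1,\dots,m\}$. The success indicator $Y_{ij}$ equals 1 exactly when
$$S_i\ne S_j\quad\text{and}\quad P_{ij}\ge\theta\Big(N+\sum_{\nu\ne i,j:\ S_\nu=S_i}P_{\nu j}\Big).$$
A node decodes at most one packet per slot and none in its own slot. Hence
$$\sum_iY_{ij}\le m-1,\qquad 0<p_{ij}:=\mathbb EY_{ij}\le\beta. \tag{1}$$

The *uncorrelated model* $Z$ has independent Bernoulli links with the same means. For $W=Y,Z$, let $C^W$ be the covariance matrix of the links. Let $\lambda_{\min}\le1\le\lambda_{\max}$ be the extreme eigenvalues of the *outage correlation matrix* $(C^Z)^{-1/2}C^Y(C^Z)^{-1/2}$.

### C. Performance measure

With gain $\varepsilon>0$, each frame applies an independent copy of $Q=I-\varepsilon L^W$, where
$$(Qx)_j=x_j+\varepsilon\sum_{i\ne j}W_{ij}(x_i-x_j).$$
Let $\bar Q=\mathbb EQ$, and let $\hat Q$ be the restriction of $\Pi Q$ to $\mathbf 1^\perp$. Then $r_2^2(W,\varepsilon)=\varrho(\mathbb E[\hat Q\otimes\hat Q])$. The $k$-th root of the worst-case root mean square disagreement after $k$ frames tends to $r_2$ [1]. We measure speed by the *gap* and the *optimal gap*,
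$$g_W(\varepsilon)=1-r_2^2(W,\varepsilon),\qquad g_W^*=\sup_{\varepsilon>0}g_W(\varepsilon).$$
For $\varepsilon<1/m$ we put $\Lambda=\ln\frac1{m\varepsilon}>0$.

## IV. Bounds on the effect of outage correlation

Correlation changes the covariance of the update by a factor between $\lambda_{\min}$ and $\lambda_{\max}$. Only the logarithm of this factor reaches the convergence speed.

**Theorem 1 (Comparison of the gaps).** *For every deployment and every $0<\varepsilon<1/m$, both gaps are positive, and*

$$\text{(a)}\quad \frac{g_Z}{g_Y}\le1+\frac{\ln\lambda_{\max}}{\Lambda},\qquad \frac{g_Y}{g_Z}\le1+\frac{\ln(1/\lambda_{\min})}{\Lambda},$$

$$\text{(b)}\quad \frac{g_Y}{g_Z}\le3\Big(1+\frac{n\ln4}{\Lambda}\Big).$$

*Proof.* See Appendix B. ∎

The eigenvalues can be estimated without computing any covariance. Let $\omega=\min_e\mathbb P(P_e<\theta N)$ be the smallest outage probability in the absence of interference.

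**Corollary 1 (Arbitrary deployments).** *We have $\omega\le\lambda_{\min}$ and $\lambda_{\max}\le m^2n$. Hence, for $0<\varepsilon<1/m$,*
$$\frac{g_Z}{g_Y}\le1+\frac{\ln(m^2n)}{\Lambda},\qquad\frac{g_Y}{g_Z}\le1+\frac{\ln(1/\omega)}{\Lambda}.$$

**Corollary 2 (Separated Rayleigh deployments).** *Fix $0<\varepsilon<1/m$. Consider planar deployments with Rayleigh fading, a fixed common power and a fixed lower bound on the node distances. Uniformly over these deployments, $g_Y/g_Z=O(1)$. Moreover, $g_Z/g_Y=O(1)$ if $\alpha>2$, and $g_Z/g_Y=O(\log\log n)$ if $\alpha=2$.*

*Proof.* Both corollaries are proved in Appendix C. ∎

**Remark 1.** (i) Theorem 1 and the bound on $\lambda_{\max}$ use only (1), so they apply to any link correlation with these properties. (ii) Corollary 2 covers arbitrarily large versions of the Rayleigh grid studied in [1].

## V. Worst-case deployments

### A. Fixed gain

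Let $\mathrm{Slow}(n,\varepsilon)$ and $\mathrm{Fast}(n,\varepsilon)$ be the suprema of $g_Z/g_Y$ and $g_Y/g_Z$ over all deployments with at most $n$ nodes.

**Theorem 2 (Worst case).** *Fix $0<\varepsilon<1/m$ and $0<\delta<1/4$. For all sufficiently large $n$,*
$$\frac{(1-3\delta)\ln n}{\ln(128/(\delta\varepsilon))}\le\mathrm{Slow}(n,\varepsilon)\le1+\frac{\ln(m^2n)}{\ln(1/(m\varepsilon))},$$
$$\frac{n}{3\ln(1024/\varepsilon)}\le\mathrm{Fast}(n,\varepsilon)\le3+\frac{5n}{\ln(1/(m\varepsilon))}.$$
*The lower bounds hold for planar deployments with unequal powers and a common, sufficiently large shape parameter.*

*Proof.* The upper bounds are those of Section IV. For the lower bounds see Appendices D and E. ∎

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the largest slow-down is $(1+o(1))\ln n/\ln(1/\varepsilon)$.

### B. Optimal gain

The best gain may exceed $1/m$ and may differ between the two models. This affects only constants.

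**Theorem 3 (Optimal gains).** *For every deployment and $W=Y,Z$,*
$$g_W\big(\tfrac1{2m}\big)\le g_W^*\le4m\,g_W\big(\tfrac1{2m}\big).$$
*Consequently, for fixed $m$, the suprema of $g_Z^*/g_Y^*$ and $g_Y^*/g_Z^*$ over deployments with at most $n$ nodes are $\Theta(\log n)$ and $\Theta(n)$, respectively. Corollary 2 also holds for the optimal gaps.*

*Proof.* See Appendix F. ∎

### C. Effects in the selected deployments

Both examples place $T$ sites on an arc around a hub. Each site follows its predecessor at rate $u$, and the hub follows the last site through fast relays. All sites follow the hub at one common rate of order $u/T$.

In the mean, the hub's value cancels from every difference of two sites, so the mean converges at a rate of order $u$. If the first site hears the hub out of step with the others, the cancellation fails. An error then travels along the arc and returns after about $T/u$ frames, which reduces the gap to $O(u/T)$.

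In the first example, all sites hear the hub simultaneously. Only the uncorrelated model breaks the cancellation, and it loses a factor of order $T$.

In the second example, each site is a crowd of $M$ nodes. A crowd hears the hub as a whole, but different crowds do so at different times, so the correlated model is slow. Independent losses average out within each crowd and reduce the noise by a factor $M$. This gains a factor of order $\ln M$ in the gap.

## VI. Conclusion

For a fixed frame length, at any fixed gain below $1/m$ and at the optimal gains, the largest slow-down caused by outage correlation is logarithmic in the network size and the largest speed-up is linear. These statements concern the asymptotic rate $r_2$.

The extremal deployments use finely tuned powers, weak fading and very small success probabilities. Corollary 2 excludes such behavior for separated planar Rayleigh networks with a fixed common power. We have not determined the worst case over all Rayleigh deployments.

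## Appendix

We first prove the upper bounds, then construct and analyze the two examples, and finally treat the optimal gain.

### A. Preliminaries

Call a map of the form $\mathcal S(X)=\sum_aS_aXS_a^\top$ *completely positive* (CP). We use the following standard facts of Perron–Frobenius theory (cf. [12]).

- **(P1)** $\varrho(\mathcal S)=\lim_k(\operatorname{tr}\mathcal S^k(I))^{1/k}$, and $\varrho(\mathcal S)$ is an eigenvalue with an eigenvector $X\succeq0$.
- **(P2)** If $\mathcal S(X)\preceq\mathcal S'(X)$ for all $X\succeq0$, then $\varrho(\mathcal S)\le\varrho(\mathcal S')$.
- **(P3)** If $\mathcal S(X)\succeq cX$ for some nonzero $X\succeq0$, then $\varrho(\mathcal S)\ge c$. If $\mathcal S(X)\preceq cX$ for some $X\succ0$, then $\varrho(\mathcal S)\le c$.
- **(P4)** If $\varrho(\mathcal S)<1$, then $X=\mathcal S(X)+I$ has a solution $X\succeq I$.

Put $A=\mathbb E\hat Q$ and $G_{ij}x=(x_i-x_j)\Pi\mathbf e_j$. Then $1-g_W$ is the spectral radius of $\mathcal T_W(X)=\mathbb E[\hat QX\hat Q^\top]$. We have $\mathcal T_W=\mathcal A+\mathcal B_W$, where
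$$\mathcal A(X)=AXA^\top,\qquad\mathcal B_W(X)=\varepsilon^2\sum_{e,f}C^W_{ef}\,G_eXG_f^\top.$$
The last expression is linear in $C^W$ and is CP for every positive semidefinite coefficient matrix. Inequalities between covariance matrices therefore pass to these maps.

**Lemma 1.** *Let $\mathcal S(b)=\sum_{k\ge0}b^k\mathcal S_k$ have CP coefficients and converge for all $b>0$. Then $s\mapsto\varrho(\mathcal S(e^s))$ is nondecreasing and log-convex, hence convex.*

*Proof.* The function $\operatorname{tr}\mathcal S(b)^k(I)$ is a power series in $b$ with nonnegative coefficients. It is nondecreasing, and it is log-convex in $\ln b$ by Hölder's inequality. Both properties pass to the limit in (P1). ∎

The next lemma uses only the bound $\sum_iY_{ij}\le m-1$.

**Lemma 2.** *Let $0<\varepsilon<1/m$ and $W=Y,Z$. For $x\in\mathbb R^n$ and $c\in\mathbb R$,*
$$\big((\bar Qx)_j-c\big)^2+\frac{\operatorname{Var}(Qx)_j}{m\varepsilon}\le\sum_i\bar Q_{ji}(x_i-c)^2. \tag{2}$$
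*Moreover, $g_W\ge0$, and for every $b\ge1$,*
$$g_W\ge\frac{\Lambda}{\Lambda+\ln b}\big(1-\varrho(\mathcal A+\mathcal B_W/b)\big). \tag{3}$$

*Proof.* The matrix $\bar Q$ is stochastic, so the difference of the two sides of (2) does not depend on $c$. Take $c=x_j$, and put $z_i=x_i-x_j$ and $\sigma=\sum_ip_{ij}z_i^2$. The right side is $\varepsilon\sigma$. Since $\varepsilon<1/m$, the left side is at most $(\varepsilon/m)\,\mathbb E(\sum_iW_{ij}z_i)^2$. By Cauchy–Schwarz, this second moment is at most $(m-1)\sigma$ for $Y$. For $Z$ it is at most $\sigma+(\sum_ip_{ij}z_i)^2\le m\sigma$. This proves (2).

Now define
$$\mathcal U(X)=\bar QX\bar Q^\top+e^\Lambda\,\mathbb E[(Q-\bar Q)X(Q-\bar Q)^\top].$$
By (2), $\mathcal U(X)_{jj}\le\max_iX_{ii}$ for $X\succeq0$, so the iterates $\mathcal U^k(X)$ stay bounded. Their compressions to $\mathbf 1^\perp$ are the iterates of $\mathcal A+e^\Lambda\mathcal B_W$. Hence $\varphi(s)=\varrho(\mathcal A+e^s\mathcal B_W)$ satisfies $\varphi(0)\le\varphi(\Lambda)\le1$. Convexity of $\varphi$ at the points $-\ln b\le0<\Lambda$ gives (3). ∎

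### B. Proof of Theorem 1

All entries of $\bar Q$ are positive, so $\varrho_0:=\varrho(A)<1$. Taking $b$ large in (3) shows that $g_W>0$.

**(a)** We have $C^Y/\lambda_{\max}\preceq C^Z$. By (P2), $\varrho(\mathcal A+\mathcal B_Y/\lambda_{\max})\le1-g_Z$, and (3) gives the first inequality. The second follows in the same way from $\lambda_{\min}C^Z\preceq C^Y$.

**(b)** Let $D=n-1$ and $R=(2+\varrho_0)/(1+2\varrho_0)$. Then $R>1$, $\varrho_0R<1$ and $(R-\varrho_0)/(1-\varrho_0R)=2$. We claim that every sequence $f_t=a^\top A^tb$, with real vectors $a,b$, satisfies
$$\sum_{t\ge0}R^{2t+2}f_t^2\le4^D\sum_{t\ge0}f_t^2. \tag{4}$$

Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $A$. Then $f(w)=\sum_tf_tw^t$ equals $\chi(w)/\prod_i(1-\mu_iw)$ for a polynomial $\chi$ of degree less than $D$. Put $\tilde f(w)=\chi(w)/\prod_i(w-\bar\mu_i)$, so that $|\tilde f|=|f|$ on the unit circle.

The function $\tilde f$ is analytic for $|w|\ge1$ and vanishes at infinity. Its mean square on $|w|=R$ is therefore at most $R^{-2}$ times that on $|w|=1$. For $|w|=R$ and $|\mu|\le\varrho_0$,
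$$\frac{|w-\bar\mu|^2}{|1-\mu w|^2}=1+\frac{(R^2-1)(1-|\mu|^2)}{|1-\mu w|^2}\le\Big(\frac{R-|\mu|}{1-|\mu|R}\Big)^2\le4.$$
Thus $|f|\le2^D|\tilde f|$ on $|w|=R$, and Parseval's identity gives (4).

By (P4) there is $X\succeq I$ with $X=\mathcal A(X)+U$, where $U=\mathcal B_Z(X)+I$. Then $X=\sum_t\mathcal A^t(U)$. Put $X'=\sum_tR^{2t+2}\mathcal A^t(U)\succ0$. Splitting $U$ into rank-one terms and applying (4) gives $X'\preceq4^DX$. Hence
$$R^{-2}X'=\mathcal A(X')+U\succeq(\mathcal A+4^{-D}\mathcal B_Z)(X').$$
By (P3),
$$1-\varrho(\mathcal A+4^{-D}\mathcal B_Z)\ge1-R^{-2}=\frac{3(1-\varrho_0^2)}{(2+\varrho_0)^2}\ge\frac{g_Y}3,$$
where we used $g_Y\le1-\varrho_0^2$ from (P2). Now apply (3) with $b=4^D$. ∎

### C. Proofs of Corollaries 1 and 2

Let $\Xi=\sum_ec_eY_e$ and $\|c\|_p^2=\sum_ep_ec_e^2$. By (1),
$$\|c\|_p^2/m\le c^\top C^Zc\le\|c\|_p^2.$$

**Corollary 1.** At most $n(m-1)$ links succeed in a frame. Cauchy–Schwarz gives $\mathbb E\Xi^2\le n(m-1)\|c\|_p^2$, so $\lambda_{\max}\le m^2n$.

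For the other bound, condition on the slots and group the links by receiver and slot. Different groups involve different fading variables and are independent. Within a group the successes are mutually exclusive; let $\pi_e$ be their conditional probabilities.

A Gamma variable of integer shape is an arrival time of a Poisson process. It therefore satisfies $\mathbb P(P\ge a+b)\le\mathbb P(P\ge a)\,\mathbb P(P\ge b)$ for $a,b\ge0$. With $I_e$ the interference on link $e$, this gives $\pi_e\le(1-\omega)\,\mathbb P(P_e>\theta I_e)$. The events $\{P_e>\theta I_e\}$ within a group are disjoint because $\theta\ge1$. Thus $\sum\pi_e\le1-\omega$, and the group contributes the conditional variance
$$\sum\pi_ec_e^2-\Big(\sum\pi_ec_e\Big)^2\ge\omega\sum\pi_ec_e^2.$$
Summing over the groups and averaging over the slots yields
$$\omega\|c\|_p^2\le\mathbb E\operatorname{Var}(\Xi\mid S)\le\|c\|_p^2. \tag{5}$$
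In particular, $\lambda_{\min}\ge\omega$. ∎

**Corollary 2.** Choose the unit of length so that all distances are at least 1. For a constant $c_0>0$ and $e=(i,j)$,
$$f_e:=\mathbb E[Y_e\mid S]=\mathbb 1(S_i\ne S_j)\,e^{-c_0d_{ij}^\alpha}\prod_{\nu\ne i,j:\ S_\nu=S_i}\frac1{1+\theta(d_{ij}/d_{\nu j})^\alpha}.$$
Also $\omega\ge1-e^{-c_0}$, which bounds $g_Y/g_Z$.

Put $k_{\nu j}=d_{\nu j}^{-\alpha}$ for $\nu\ne j$ and $k_{jj}=1$. Let
$$\Sigma=\max_j\sum_\nu k_{\nu j},\qquad J=\max_j\sum_{i\ne j}d_{ij}^{2\alpha}e^{-c_0d_{ij}^\alpha}.$$
By packing, the $l$-th nearest neighbor of a node is at distance $\Omega(\sqrt l)$. Hence $J=O(1)$, while $\Sigma=O(1)$ for $\alpha>2$ and $\Sigma=O(\log n)$ for $\alpha=2$.

Let $f_e^\nu$ arise from $f_e$ by resampling $S_\nu$. For every $\nu$, including $i$ and $j$, we have $|f_e-f_e^\nu|\le\theta d_{ij}^\alpha k_{\nu j}(f_e+f_e^\nu)$. Cauchy–Schwarz gives
$$\Big(\sum_ec_e(f_e-f_e^\nu)\Big)^2\le2\theta^2J\Sigma\sum_{e=(i,j)}c_e^2k_{\nu j}(f_e+f_e^\nu).$$
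The Efron–Stein inequality [13] bounds $\operatorname{Var}\mathbb E[\Xi\mid S]$ by half the sum over $\nu$ of the expected left sides, hence by $2\theta^2J\Sigma^2\|c\|_p^2$. Together with (5), this gives $\lambda_{\max}\le m(1+2\theta^2J\Sigma^2)$. Apply Theorem 1(a). ∎

### D. Construction of the deployments

**Removing the fading.** It suffices to construct examples in which $P_{ij}$ equals its mean. Write $\gamma_{ij}=\mathbb EP_{ij}/(\theta N)=(R_i/d_{ij})^\alpha$. We call $R_i$ the *range* of node $i$ and $\gamma_{ij}-1$ the *margin* of the link. Success then means $S_i\ne S_j$ and
$$\gamma_{ij}-\theta\sum_{\nu\ne i,j:\ S_\nu=S_i}\gamma_{\nu j}\ge1. \tag{6}$$
Multiplying all powers by a factor slightly above 1 removes every equality in (6) and changes no outcome. If we then restore fading and let a common shape parameter tend to infinity, the law of $Y$ converges to the law without fading. Both gaps depend continuously on this law.

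**Common skeleton.** Let $T\ge100$. Place a *hub* $H$ of range $T$ at the origin. Place *sites* $z_1,\dots,z_T$ consecutively on the circle of radius $T$, with $|z_{k+1}-z_k|=\ell_k$ and
$$1.1\ge\ell_1>\dots>\ell_{T-1}>\ell_T:=1.$$
Site $k$ has range $\ell_k$. The sites occupy less than a quarter of the circle.

On the segment from $z_T$ to the origin, place *relays* $s=1,\dots,s_0$ at distances $b_s=(2/3)^sT$ from $z_T$, where $b_{s_0}\in(1/2,3/4]$. Thus $s_0=O(\log T)$. Relay $s$ has range $3b_s/4$. The hub and the relays form the set $F$ of *followers*. The skeleton has three properties.

- The *path links* $k-1\to k$ and the *hub links* $H\to k$ have $\gamma=1$. Every other link into a site has $\gamma<1$.
- Every link of the *chain* from site $T$ through the relays $s_0,\dots,1$ to $H$ has $\gamma\ge16/9$.
- Every link from a site $k<T$ to a follower has $\gamma<1$.

For the last property, let the site and the follower have distances $c\ge1$ and $b>1/2$ from $z_T$. Their squared distance is $b^2+c^2(1-b/T)>1.21$.

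Each site will carry a *crowd* $V_k$ of $M$ nodes, each with the site's range. The crowds and the followers form the *core*, of size $n_0=TM+s_0+1$. We also add *listeners*, whose powers are too small for anyone to decode.

**Deployment I.** Let $M=1$. Choose the integer $K$ with $\beta/(4T)<\beta^K\le1/(4T)$. Place $K$ listeners of power $\eta^2$ at further fixed points inside the circle. Multiply the powers of the sites by $1+\eta$ and that of the hub by $1+\eta^3$. For small $\eta>0$ the following hold.

- A path link succeeds exactly when no other core node uses the transmitter's slot. This has probability $p=\beta^{n_0-1}$.
- The hub links succeed together, exactly when the hub is alone in its slot. This has probability $p_H=\beta^Kp$.
- Each listener hears the hub with probability at least $\beta^{n_0}$.

Site $k$ has distance at least $|z_k-z_T|/2\ge(T-k)/4$ from every follower. Hence there is a constant $k_0=k_0(\theta)$ such that all but the last $k_0$ sites together contribute at most $1/(2\theta)$ to the sum in (6) at a follower. A chain link therefore succeeds whenever no other follower and no other of the last $k_0$ sites uses its slot. This has probability at least $q=\beta^{s_0+k_0}$. The deployment has $T+O(\log T)$ nodes.

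**Deployment II.** Let $M$ be large, $T=\lceil\ln^2M\rceil$ and $K'=Tn_0$. Choose $K=K'+O(\log M)$, $K>K'$, with
$$\frac{\beta}{4T}<\frac{\beta^{K'}}{M\beta^K}\le\frac1{4T}.$$
We choose three small parameters in turn.

1. Regard each site as $M$ coincident transmitters. Multiply their powers by $1+\eta^2$ and the hub's power by $1+\eta$. Then scale all powers slightly upward so that (6) has no equality at a follower. Keep the hub margins in $[\eta,2\eta)$ and the path margins in $[\eta^2,2\eta^2)$. Take $\eta$ so small that $3\eta K^\alpha<1$, that the inequalities $\gamma<1$ persist, and that $\theta\gamma>2\eta$ between any two skeleton positions.

2. Around each site, space $K$ listeners equally on a circle of radius $\rho$. At that site, $K'$ *strong* listeners have $\theta\gamma=3\eta$ and the others have $\theta\gamma=3\eta^2$. The latter together contribute less than $\eta$. Between listeners of one site, $\gamma\le3\eta K^\alpha<1$. As $\rho\to0$, their signals at all other skeleton positions and the listeners there tend to zero. Fix $\rho$ small.

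3. Spread each crowd over a regular $M$-gon centered at its site, with a sufficiently small radius $\rho'\ll\rho$.

The resulting links behave as follows.

- A link from $V_{k-1}$ to $V_k$ succeeds exactly when no other core node and no listener of site $k$ uses the transmitter's slot. This has probability $p=\beta^{n_0-1+K}$.
- The links from $H$ to $V_k$ succeed together, exactly when no other core node and no strong listener of site $k$ uses the hub's slot. This has probability $p_H=\beta^{n_0-1+K'}$.
- Within a crowd, signals scale as $\rho'^{-\alpha}$ while all other terms stay bounded. An internal link with $S_i\ne S_j$ thus succeeds exactly when $\gamma_{ij}$ strictly exceeds $\theta$ times the internal interference. The success probabilities are rotation invariant and at least $\beta^M$.
- Links into followers do not depend on the listeners. Chain links succeed with probability at least $q=\beta^{n_0}$.
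- Each listener hears a given member of its crowd with probability at least $\beta^M$.

The deployment has $n_0+TK=O(T^3M)$ nodes.

### E. Proof of Theorem 2

Put $u=\varepsilon Mp$ and $h=\varepsilon p_H$. In both deployments,
$$\frac u{8T}\le h\le\frac u{4T}.$$
Limits refer to $T\to\infty$ in Deployment I and to $M\to\infty$ in Deployment II.

**Reduction to the core.** Nobody hears a listener. In the coordinates given by the core state modulo constants and by $x_l-x_H$ for the listeners $l$, the update is block triangular. Its diagonal blocks are the core update and the scalars $Q_{ll}$.

The value of $r_2$ is the maximum of its values on these blocks. Indeed, the Kronecker square is block triangular, and its mixed diagonal blocks are controlled by Cauchy–Schwarz. By (2) with $x=\mathbf e_l$ and $c=0$, we have $\mathbb EQ_{ll}^2\le\bar Q_{ll}\le1-u/2$. Hence
$$\min(g_W^{\rm core},u/2)\le g_W\le g_W^{\rm core}. \tag{7}$$
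From now on all matrices refer to the core.

**The followers are fast.** Let $\tau$ be the largest expected time for the Markov chain $\bar Q$, started in $F$, to leave $F$. It can leave only into $V_T$. Following the chain links backward shows that $\tau\le(s_0+1)(\varepsilon q)^{-(s_0+1)}$. We have $u\le\beta^T$ in Deployment I and $u\le8T\beta^{Tn_0}$ in Deployment II. In both cases $\tau u\to0$.

For $a,c\ge0$, iteration gives the implication
$$\phi_j\le\sum_{i\in F}\bar Q_{ji}\phi_i+a\sum_{i\notin F}\bar Q_{ji}+c\ \ (j\in F)\quad\Longrightarrow\quad\max_{j\in F}\phi_j\le a+\tau c. \tag{8}$$

**Lemma 3 (The slow models).** *For $W=Z$ in Deployment I and for $W=Y$ in Deployment II, eventually*
$$g_W\le\frac{u}{(1-2\delta)T}\ln\frac{128}{\delta\varepsilon}.$$

*Proof.* Let $v$ be the indicator vector of the links from $H$ to $V_1$. We first show that $C^W\succeq\frac12p_Hvv^\top$. In Deployment I this is immediate, since $C^Z$ is diagonal and $p_H\le1/2$. In Deployment II, condition on all slots except those of the strong listeners of site 1. Among the core links, only those from $H$ to $V_1$ remain random. The expected conditional covariance is $p_H(1-\beta^{K'})vv^\top$, and $C^Y$ dominates it.

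Thus $\mathcal B_W(X)\succeq\frac12\varepsilon h\,GXG^\top$ for $X\succeq0$, where $G=\sum_{j\in V_1}G_{Hj}$.

Let $b$ be the indicator vector of $V_1$ and $\hat b=\Pi b$. The vector $\bar Q^tb$ is constant on each crowd. Hence $GA^t\hat b=-f_t\hat b$, where
$$f_t=(\bar Q^tb)_j-(\bar Q^tb)_H,\qquad j\in V_1.$$

Let $t\le t_0:=\lfloor(1-\delta)T/u\rfloor$. The first term is at least $(1-h)^t\ge3/4$. To reach $V_1$ from $H$, the Markov chain must make at least $T-1$ moves from a crowd to its predecessor. Each step is such a move with conditional probability at most $u$. The second term is therefore at most $\mathbb P(\mathrm{Bin}(t,u)\ge T-1)$, which is at most $1/4$ for large $T$ by Chebyshev's inequality. So $f_t\ge1/2$.

Let $\ln z$ equal the claimed bound. At least $\delta T/(2u)$ integers lie in $[(1-2\delta)T/u,\,t_0]$. Therefore
$$\frac{\varepsilon h}2\sum_{t=0}^{t_0}z^{t+1}f_t^2\ge\frac{\varepsilon u}{16T}\cdot\frac{\delta T}{2u}\cdot\frac{128}{\delta\varepsilon}\cdot\frac14=1.$$
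For $X=\sum_{t=0}^{t_0}z^t\mathcal A^t(\hat b\hat b^\top)$, this gives $z\mathcal B_W(X)\succeq\hat b\hat b^\top$. Also $z\mathcal A(X)\succeq X-\hat b\hat b^\top$. By (P3) and (7), $g_W\le1-1/z\le\ln z$. ∎

For the other two models we use an eigenvector. Write $g=g_W^{\rm core}\ge0$. By (P1) there is a random vector $x\in\mathbf 1^\perp$, independent of $Q$ and not almost surely zero, such that $x'=Qx$ satisfies
$$\mathbb E\,\ell(x')^2=(1-g)\,\mathbb E\,\ell(x)^2 \tag{9}$$
for every linear form $\ell$ with $\ell(\mathbf 1)=0$.

**Lemma 4.** *In Deployment I, eventually $g_Y\ge u/2$.*

*Proof.* By (7) it suffices to exclude $g<u$. Assume $g<u$, and put $y_k=x_k-x_{k-1}$ for the sites $k\ge2$. All sites share one hub indicator $B$, so $x_H$ cancels from their differences:
$$y_k'=Q_{kk}y_k+\varepsilon Y_{k-2,k-1}\,y_{k-1}.$$
The last term is absent for $k=2$. Since $0\le Q_{kk}\le1$, we have $\mathbb EQ_{kk}^2\le1-u<1-g$. Induction and (9) show that all $y_k$ vanish almost surely.

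For $j\in F$, put $w_j=x_j-x_T$, $\phi_j=\mathbb Ew_j^2$ and $\Phi=\max_j\phi_j$. Then
$$w_j'=\sum_{i\in F}Q_{ji}w_i-\varepsilon Bw_H.$$
Condition on the stochastic matrix $Q$ and use Jensen's and the Cauchy–Schwarz inequalities. With (9) this gives
$$\phi_j\le\sum_{i\in F}\bar Q_{ji}\phi_i+(g+3h)\Phi.$$
By (8), $\Phi\le2\tau u\Phi$, so eventually $\Phi=0$. Then $x$ is constant and hence zero, a contradiction. ∎

**Lemma 5.** *In Deployment II, $g_Z\ge(1-o(1))\,u\ln M/T$.*

*Proof.* Since $\ln M/T\to0$, by (7) we may assume $g\le u/2$ and bound $g$. Let $a_k$ be the average of $x$ over $V_k$. Put $y_k=a_k-a_{k-1}$ for $k\ge2$ and $y_1=0$. Define
$$\Delta_k=\mathbb Ey_k^2,\qquad v_k=\frac1M\sum_{j\in V_k}\mathbb E(x_j-a_k)^2,\qquad\sigma_k=\frac1M\sum_{j\in V_k}\mathbb E\operatorname{Var}(x_j'\mid x).$$
For $j\in F$, put $\phi_j=\mathbb E(x_j-a_T)^2$. Let $\Delta=\max\Delta_k$, $v=\sum v_k$, $\sigma=\sum\sigma_k$ and $\Phi=\max\phi_j$.

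*(i) Differences between crowds.* The internal success probabilities are circulant, so internal links preserve $a_k$ in the mean. Thus
$$a_k'=a_k-uy_k+h(x_H-a_k)+\xi_k.$$
Given $x$, the coordinates of $x'$ are independent. The $\xi_k$ are therefore conditionally independent and centered, with $\sum_k\mathbb E\xi_k^2=\sigma/M$. For $k\ge2$,
$$y_k'=(1-u-h)y_k+uy_{k-1}+\xi_k-\xi_{k-1}.$$
Jensen's inequality and (9) give $(u-g)\Delta_k\le u\Delta_{k-1}+\mathbb E\xi_k^2+\mathbb E\xi_{k-1}^2$. Hence
$$u\Delta\le(1-g/u)^{-T}\,\frac{2\sigma}M. \tag{10}$$

*(ii) Disagreement within crowds.* Every internal link has variance at least $\beta^M/m$. Since $\sum_{i\in V_k}(x_i-x_j)^2\ge\sum_{i\in V_k}(x_i-a_k)^2$, we get $\sigma\ge\varepsilon^2\beta^MMv/m$. As $u/\beta^M\to0$,
$$uMv\le o(1)\,\sigma. \tag{11}$$

*(iii) Followers.* Put $E_0=\Phi+\Delta+Mv$. Every $i\in V_T$ satisfies $\mathbb E(x_i-a_T)^2\le Mv$. For $j\in F$, inequality (2), applied given $x$ with $c=a_T$, yields
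$$\mathbb E(x_j'-a_T)^2\le\sum_{i\in F}\bar Q_{ji}\phi_i+Mv\sum_{i\notin F}\bar Q_{ji}\le E_0.$$
We have $a_T'-a_T=\zeta+\xi_T$, where $\zeta=-uy_T+h(x_H-a_T)$ satisfies $\mathbb E\zeta^2\le4u^2E_0$. Given $x$, the variable $\xi_T$ is centered and independent of $x_j'$. Hence (9) gives
$$\phi_j\le\mathbb E(x_j'-a_T)^2+(g+4u+4u^2)E_0+\sigma/M.$$
By (8), $\Phi\le Mv+\tau(9uE_0+\sigma/M)$. With $\tau u\to0$ and (11), we obtain
$$u\Phi\le o(1)\,(u\Delta+\sigma). \tag{12}$$

*(iv) Total noise.* Let $\kappa=1/(m\varepsilon)-1>0$. Apply (2) with $c=a_k$ and average over $j\in V_k$. The block of $\bar Q$ on $V_k$ has column sums at most 1, and $a_k'$ minimizes $\sum_{j\in V_k}(x_j'-c)^2$ over $c$. Using (9) and setting $v_0=0$, we get
$$(1-g)v_k+\kappa\sigma_k\le v_k+u(v_{k-1}+\Delta_k)+h\,\mathbb E(x_H-a_k)^2.$$
Here $\mathbb E(x_H-a_k)^2\le2\Phi+2T^2\Delta$. Summing over $k$ gives
$$\kappa\sigma\le2uv+uT\Delta+\tfrac u2(\Phi+T^2\Delta).$$
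By (11) and (12), eventually $\kappa\sigma\le uT^2\Delta$.

If $\Delta=0$, then $\sigma$, $v$ and $\Phi$ vanish too, and $x=0$. So $\Delta>0$, and (10) gives $(1-g/u)^T\le2T^2/(\kappa M)$. Since $T=\lceil\ln^2M\rceil$,
$$\frac gu\ge1-\Big(\frac{2T^2}{\kappa M}\Big)^{1/T}=(1-o(1))\frac{\ln M}T.\qquad∎$$

**Completion of the proof.** Given $n$, take the largest instance of each deployment with at most $n$ nodes.

In Deployment I, $T=(1-o(1))n$. Lemma 4 and Lemma 3 with $\delta=1/8$ give
$$\frac{g_Y}{g_Z}\ge\frac{3T}{8\ln(1024/\varepsilon)}.$$
In Deployment II, $\ln M=(1-o(1))\ln n$. Lemmas 3 and 5 give
$$\frac{g_Z}{g_Y}\ge\frac{(1-2\delta-o(1))\ln n}{\ln(128/(\delta\varepsilon))}.$$
For large $n$, both exceed the bounds of Theorem 2 strictly. They continue to do so after fading with a sufficiently large shape parameter is restored. ∎

### F. Proof of Theorem 3

Write $g=g_W$, $L=L^W$ and $\varepsilon_0=1/(2m)$.

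*A positive gap requires $\varepsilon<2$.* Suppose $g(\varepsilon)>0$. By (P4) for the adjoint map, there is $X\succ0$ with $\mathbb E[\hat Q^\top X\hat Q]\prec X$. For $\tilde Q=X^{1/2}\hat QX^{-1/2}$ this gives
$$n-1>\mathbb E\operatorname{tr}\tilde Q^\top\tilde Q\ge\mathbb E\operatorname{tr}\tilde Q^2=n-1-2\varepsilon\,\mathbb E\operatorname{tr}L+\varepsilon^2\,\mathbb E\operatorname{tr}L^2.$$
The diagonal entries of $L$ are nonnegative integers and $L_{ij}L_{ji}\ge0$. Hence $\operatorname{tr}L^2\ge\operatorname{tr}L$, which forces $\varepsilon<2$.

*Dependence on the gain.* Let $\hat L$ be the restriction of $\Pi L$ to $\mathbf 1^\perp$, and let $\bar L=\mathbb E\hat L$. Then $\mathcal T_W=\mathrm{id}+\varepsilon(\mathcal G+\varepsilon\mathcal M)$, where
$$\mathcal G(X)=-\bar LX-X\bar L^\top,\qquad\mathcal M(X)=\mathbb E[\hat LX\hat L^\top].$$
By (P1), $1-g(\varepsilon)$ is the largest real part of an eigenvalue of $\mathcal T_W$. Therefore
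$$\varrho\big(\exp(\mathcal G+\varepsilon\mathcal M)\big)=e^{-g(\varepsilon)/\varepsilon}.$$
The maps $\mathcal M$ and $e^{t\mathcal G}\colon X\mapsto e^{-t\bar L}Xe^{-t\bar L^\top}$ are CP. The Dyson expansion thus expresses $\exp(\mathcal G+\varepsilon\mathcal M)$ as a power series in $\varepsilon$ with CP coefficients. By Lemma 1, $g(\varepsilon)/\varepsilon$ is nonincreasing and concave as a function of $\ln\varepsilon$.

For $\varepsilon_0\le\varepsilon<2$, monotonicity gives $g(\varepsilon)\le(\varepsilon/\varepsilon_0)\,g(\varepsilon_0)\le4m\,g(\varepsilon_0)$.

For $\varepsilon<\varepsilon_0$, we use concavity together with $g(1/m)\ge0$, which follows from Lemma 2 by continuity. This gives
$$g(\varepsilon)\le2m\varepsilon\log_2\!\Big(\frac1{m\varepsilon}\Big)\,g(\varepsilon_0)\le2g(\varepsilon_0).$$

Hence $g_W^*\le4m\,g_W(\varepsilon_0)$. The remaining assertions follow from Theorem 2 and Corollary 2 at the gain $\varepsilon_0$. ∎
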